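# The price of decision epochs in Markovian bandits: minimax regret without mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of $K$-armed bandits whose arms evolve on their own, with hidden states, when the controller can leave an arm only after a special reward that takes at most $D$ steps on average to arrive. Previous $\sqrt T$ guarantees require a bound on the bias span of the arms. We show that no assumption of this kind is needed. For independent stationary arms with *arbitrary* dependence over time, the minimax regret against the best arm is $\Theta(\sqrt{DKT})$ once $T\ge DK\log^8(2K)$. The same leading term holds for hidden Markov arms started anywhere, uniformly over all chains with a given number of states, and this number need not be known. If stationarity or independence is dropped altogether, the regret becomes $\widetilde\Omega(T^{2/3})$. As a by-product, bandits with switching costs have square-root regret on all independent stationary arms, in contrast with their adversarial rate $T^{2/3}$. Our algorithm reads every arm with a secret time offset, which turns the noise of its estimates into a source of reward.

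## 1 Introduction

A transmitter that chooses among communication channels faces a bandit problem with two complications: (1) the quality of a channel follows a hidden process, possibly with a very long memory; and (2) a transmission cannot be interrupted before it succeeds. Hira, Boone, Ayesta and Verloop (2026) model this as a Markovian bandit with *non-observable states* and *constrained decision epochs*, and measure regret against the best single arm.

Their worst-case theory rests on the bias span, a measure of the memory of an arm. Given a bound $H$ on it, their regret has leading term $H\sqrt{KT\log T}$. Without such a bound, they prove that the worst-case regret is linear.

That lower bound uses an arm that changes *because* it is pulled. Channels are *exogenous*: they evolve in the same way whether or not they are used. If switching is unconstrained, adversarial algorithms have regret $O(\sqrt{KT})$ on exogenous arms, however slowly these mix. Such algorithms switch constantly, and slowing them down to respect decision epochs yields only $T^{2/3}$. It was therefore unclear whether a locked-in controller must pay for the memory of its channels.

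In this paper, we show that it pays only for the length of the lock-in. The minimax rates for independent exogenous arms and large $T$ are as follows.

| Arms, with no mixing assumption | Free switching | Decision epochs with delay $D$ |
|---|---|---|
| Stationary | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt{DKT})$ |
| Hidden Markov, at most $S$ states, any start | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt{DKT})$, constant independent of $S$ |
| Unrestricted | $\Theta(\sqrt{KT})$ | $\widetilde\Theta((DK)^{1/3}T^{2/3})$ |

The middle column is classical (Auer et al., 2002; Audibert and Bubeck, 2009). The last column is our subject.

### 1.1 Related work

Three lines of work are relevant.

**Markovian bandits.** Bounds against the best arm by Tekin and Liu (2012) and Liu, Liu and Zhao (2013) use observed states and depend on spectral gaps. Hira et al. (2026) remove the observation of states and replace the gaps by the bias span. All these bounds become vacuous as mixing slows down. Regret against the best switching policy (Ortner et al., 2012) is a different problem, which we do not address.

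**Switching costs.** The known rates depend on the reward model.

- *I.i.d. rewards.* Very few switches suffice for square-root regret (Cesa-Bianchi, Dekel and Shamir, 2013).
- *Adversarial rewards.* The rate is $\widetilde\Theta(K^{1/3}T^{2/3})$ (Arora, Dekel and Tewari, 2012; Dekel et al., 2014). Gan (2026) found the exact logarithmic factor.
- *Both at once.* Rouyer, Seldin and Cesa-Bianchi (2021) and Amir et al. (2022) combine the adversarial rate with gap-dependent bounds.

A stationary arm can be any deterministic periodic sequence with a uniformly random phase, so concentration arguments do not apply. To our knowledge, no exponent below $2/3$ was known for this class.

**Paying for estimation with rewards.** Cesa-Bianchi et al. (2026) introduced *steering*: reacting to observations inside a block earns a reward that offsets the variance of the estimates. Gan (2026) obtains a similar effect under bandit feedback with *detours*, and also gives short windows to arms of small weight. We use both ideas, and Lemma 4 is a variant of their calculations. Steering earns nothing from fluctuations common to all arms, which is why the adversarial rate stays at $T^{2/3}$. Our new ingredient, the secret offsets, removes this obstacle. Our regularizer is a modification of the log-barrier (Foster et al., 2016; Wei and Luo, 2018).

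### 1.2 Contributions and outline of the paper

Section 2 describes the model. Section 3 shows that decision epochs cost a factor $\sqrt D$ on two-state channels (Theorem 2), and change the exponent of $T$ on unrestricted ones (Theorem 3). Section 4 presents the algorithm, STAGGER. Section 5 contains the main result, a matching upper bound for all independent stationary arms (Theorem 6). It then treats switching costs (Corollary 7) and arbitrary initial states (Theorem 8). Proofs not given in the text are in the appendices.

## 2 Learning exogenous bandits

### 2.1 Exogenous arms with decision epochs

There are $K\ge2$ arms. Arm $a$ is a random sequence $X_a=(X_a(t))_{t\ge1}$ in $[0,1]$. At time $t$, the controller plays $A(t)$ and observes only $X_{A(t)}(t)$. Its private randomness is independent of the table $X$.

A measurable *activation set* $\mathcal X\subseteq[0,1]$ is given. Time $1$ is a decision epoch, and $t+1$ is one if $X_{A(t)}(t)\in\mathcal X$. Otherwise $A(t+1)=A(t)$ is imposed. Define the waiting times
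$$W_a(t):=\inf\{k\ge1: X_a(t+k-1)\in\mathcal X\}.$$

**Assumption 1.** The sequences $X_1,\dots,X_K$ are independent.

**Assumption 2.** For a known integer $D\ge1$ and all $a,t$, we have $\mathbf E[W_a(t)\mid X_a(1),\dots,X_a(t-1)]\le D$.

Both assumptions hold throughout unless stated otherwise.

An arm is *stationary* if its law is invariant under time shifts. It is *hidden Markov* if each reward is drawn from a distribution determined by the current state of a finite Markov chain, with kernel $P_a$ and initial law $\mu_a$. This covers the arms of Hira et al. whose active and passive kernels coincide. Their delay constant $C_\tau$ gives $D=\lceil 1+C_\tau\rceil$.

**Example (slow fading).** Let $\mathcal X=\{1\}$. Let rewards be Bernoulli with a mean that flips between $1/4$ and $3/4$ with probability $\epsilon$ per step. Then $D=4$, while the bias span is $1/(4\epsilon)$.

### 2.2 Regret

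We use the pure regret and the larger regret against the best arm in hindsight:
$$\mathrm{Reg}(T):=\max_a\mathbf E\sum_{t\le T}\big(X_a(t)-X_{A(t)}(t)\big),\qquad \overline{\mathrm{Reg}}(T):=\mathbf E\max_a\sum_{t\le T}\big(X_a(t)-X_{A(t)}(t)\big).$$
Our lower bounds concern the first and our main upper bounds the second. The letters $c,C$ denote positive universal constants.

### 2.3 Targets and delays

Our algorithm names a *target* arm at each step. The controller plays the target at decision epochs and keeps its arm otherwise. Let $\mathcal F_s$ be generated by the private randomness and the table before time $s$. Put $W(s):=W_{A(s)}(s)$.

**Lemma 1 (Delays).** *We have $\mathbf E[W(s)\mid\mathcal F_s]\le D$ and $\mathbf P(W(s)>2Dk\mid\mathcal F_s)\le2^{-k}$ for integers $k\ge0$. If the target is constant on $\{s,\dots,t\}$ and $t\ge s+W(s)$, then $A(t)$ is the target.*

*Proof.* The first bound follows from Assumptions 1 and 2. By Markov's inequality, each stretch of $2D$ steps ends the wait with conditional probability at least $1/2$. Finally, $s+W(s)$ is a decision epoch. ∎

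## 3 Regret lower bounds

### 3.1 Decision epochs cost a factor $\sqrt D$

**Theorem 2 (Lower bound, stationary arms).** *Let $\mathcal X=\{1\}$, $D\ge2$ and $T\ge DK$. For every algorithm, there are stationary two-state Markov arms on which*
$$\mathrm{Reg}(T)\ge\tfrac1{80}\sqrt{DKT}.$$

The proof (Appendix A.1) uses Gilbert–Elliott channels with memory $D$. They yield little information per step. They also degrade when left alone, as Hira et al. observed, so their fluctuations cannot be exploited.

### 3.2 Why stationarity and independence matter

**Theorem 3 (Lower bound, unrestricted arms).** *Let $\mathcal X=\{1\}$, $D\ge6$ and $T\ge CDK$. In each of the following classes, every algorithm has an instance with*
$$\mathrm{Reg}(T)\ge c\,(DK)^{1/3}T^{2/3}/\log T:$$

1. *independent hidden Markov arms with at most $2T+1$ states;*
2. *jointly stationary arms that need not be independent.*

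The proof (Appendix A.2) builds a switching cost out of the lock-in. The first bound is tight up to logarithms. Indeed, running Exp3 on blocks of length $\ell$ loses at most $D$ per block to delays in expectation, so its pure regret is $O(\sqrt{\ell KT\log K}+DT/\ell)$.

## 4 An algorithm with secret offsets: STAGGER

The core routine has integer parameters $M\ge1$ and $\ell\ge16DM^2$. It cuts time into *blocks* of $\ell$ steps. For each $m\le2M$, fix a partition of $\{1,\dots,\ell\}$ into consecutive *windows* $I_{m,1},\dots,I_{m,m}$ with lengths in $[\ell/(2m),2\ell/m]$. Set $I_{m,0}:=I_{m,m}$.

For $s\in(0,1]$, define
$$\phi(s):=\min\{Ms,\max\{s,1/K\}\},\qquad m(s):=2\lceil\phi(s)/s\rceil,$$
and let $\psi$ satisfy $\psi''(s)=1/(s\phi(s))$. Then $2\le m(s)\le 2M$ and
$$2\phi(s)\le s\,m(s)\le2(s+1/K).\tag{1}$$

Given a probability vector $p$, write $m_a:=m(p_a)$. A *draw from $p$* consists of two independent choices:

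- a *base arm* $B\sim p$;
- a *challenger* $(J,k)$, where each pair $(a,k)$ with $1\le k\le m_a$ has probability $p_a/4$.

By (1), the challenger probabilities sum to at most one. With the remaining probability there is no challenger.

> **Algorithm 1 (core routine).** Let $\eta:=2^{-37}$ and let $p$ be uniform. Draw independent fair bits $U_a$, one *offset* per arm, and $c_i$ for $i\in\mathbb Z$.
>
> A *comparison* starts at block $i\ge1$ if $c_i=1$ and $c_{i-1}=\dots=c_{i-5}=0$. It occupies blocks $i,\dots,i+5$. All other blocks are *free*.
>
> At the start of each comparison or free block, make a draw from $p$. If there is no challenger, target $B$ throughout. Otherwise put $I:=I_{m_J,k}$ and target $B$ except as follows.
>
> **Free block.** Order $J,B$ uniformly at random and draw $V$ uniformly in $[0,|I|]$. In window $I$, target the first arm until the sum of $(1-\text{reward})$ received in the window exceeds $V$. Target the second arm for the rest of the window.
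>
> **Comparison.**
> 1. In blocks $i,i+1,i+2$, target $J$ on $I_{m_J,k-1}\cup I$.
> 2. *Read* the total reward received in window $I$ of block $i+1+U_J$, and in window $I$ of block $i+4+U_B$. Let $\ell\delta$ be the first total minus the second.
> 3. After block $i+5$, set $\hat g:=(4\delta/p_J)e_J$. Replace $p$ by the probability vector $p'$ with $\psi'(p'_a)=\psi'(p_a)+\eta\hat g_a-\lambda$, where $\lambda$ is a normalizing constant.

Step 3 is a mirror ascent step. Since $\psi'(0+)=-\infty$, the weights stay positive.

**Steering.** Free blocks do not affect the weights. Their role is to earn a squared difference of rewards.

**Lemma 4 (Steering).** *Suppose targets are always obeyed. Let the two arms have rewards $x_t,x'_t$ on a window of length $w$, and put $d_t:=x_t-x'_t$. The expected reward of the free-block rule on this window is*
$$\sum_t\frac{x_t+x'_t}2+\frac1{4w}\Big[\Big(\sum_td_t\Big)^2-\sum_td_t^2\Big].$$

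*Proof.* If $x$ comes first, the expected reward at $t$ is $x_t-\frac{d_t}w\sum_{s<t}(1-x_s)$. If $x'$ comes first, it is $x'_t+\frac{d_t}w\sum_{s<t}(1-x'_s)$. The average is $\frac{x_t+x'_t}2+\frac{d_t}{2w}\sum_{s<t}d_s$. Sum over $t$. ∎

**Secret offsets.** Steering earns differences between arms at the *same* time. The noise of a comparison consists of differences at *different* times. The offsets make the two comparable.

The weights are computed from a shifted table, in which arm $a$ is advanced by $U_a$ blocks. For independent stationary arms, that table carries no information about the offsets. So, conditionally on everything that determines the weights, two simultaneous blocks are one block apart in the shifted table with constant probability. Steering then earns a constant fraction of the squared noise, and this pays for a constant learning rate.

**Phases.** STAGGER restarts the routine, with fresh randomness, on each phase $\{L+1,\dots,2L\}$ for $L=1,2,4,\dots$. Put
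$$\ell_*:=\sqrt{DL/K},\qquad M:=\lceil\log_2(2+L/\ell_*)\rceil.$$
If $\ell_*<16DM^2$, the phase is *idle* and the target does not change. Otherwise, let $f$ be the largest factorial not exceeding $\ell_*$, and take $\ell:=f\lceil\ell_*/f\rceil\in[\ell_*,2\ell_*]$. This rounding handles periodic chains. The algorithm needs only $K$ and $D$.

## 5 Regret upper bounds

For probability measures with densities $q,q'$, let $\Lambda(q,q'):=\int (q-q')^2/(q+q')\le2$. This is an $f$-divergence, so it satisfies the data processing inequality.

**Proposition 5 (One phase).** *Start Algorithm 1 at time $t_0+1$, from any current arm. Let $\Lambda_a$ be the divergence between the laws of $(X_a(t_0+s))_{s\ge1}$ and $(X_a(t_0+\ell+s))_{s\ge1}$. For every $L\le2^M\ell$, the expected regret over the next $L$ steps, against the best arm in hindsight, is at most*
$$C\Big(K\ell+\frac{DL}\ell+L\sum_a\Lambda_a\Big).$$

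The proof is in Appendix B.

### 5.1 Stationary arms

**Theorem 6 (Regret without mixing).** *If the arms are stationary, then for all $T\ge1$, STAGGER switches at most $C\sqrt{KT/D}$ times and*
$$\overline{\mathrm{Reg}}(T)\le C\big(\sqrt{DKT}+DK\log^4(2K)\big).\tag{2}$$

*Proof.* Put $x:=\sqrt{L/(DK)}$. A phase is idle only if $x<16\lceil\log_2(2+Kx)\rceil^2$, which forces $x\le C\log^2(2K)$. Idle phases thus have total length at most $CDK\log^4(2K)$.

In any other phase, $\Lambda_a=0$. By Proposition 5, the phase and each of its initial segments cost at most $C\sqrt{DKL}$. The target changes at most four times per block, hence at most $C\sqrt{KL/D}$ times. Sum over the powers of two $L<T$. ∎

Together with Theorem 2, this gives the minimax rate $\Theta(\sqrt{DKT})$ for $\mathcal X=\{1\}$, $D\ge2$ and $T\ge DK\log^8(2K)$. Not even ergodicity is assumed. Taking $\mathcal X=[0,1]$ instead gives the following.

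**Corollary 7 (Switching costs).** *Suppose switching is always allowed but costs $D$. On independent stationary arms, the regret of STAGGER including switching costs is bounded as in (2).*

For example, take any adversarial table of length $T$ and rotate each row by an independent uniform cyclic shift. The total reward of each arm is unchanged. For large $T$, the worst-case regret with unit switching costs falls from $\widetilde\Theta(K^{1/3}T^{2/3})$ to $O(\sqrt{KT})$.

### 5.2 Markovian arms with arbitrary initial states

Hira et al. ask what changes when the state spaces are known. For exogenous arms, a bounded number of states suffices for the optimal worst-case rate, and the bound need not be known.

**Theorem 8 (Arbitrary initial states).** *Let the arms be hidden Markov, with arbitrary initial laws, and let $T\ge2$.*

1. *If every arm has at most $S$ states, STAGGER satisfies (2) with the additional term $c_S(K+D\log T)$, where $c_S$ depends on $S$ only.*
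2. *If every $P_a$ is reversible with respect to a positive law $\pi_a$, it satisfies (2) with the additional term $C\sqrt{DT/K}\sum_a\mathrm{KL}(\mu_a\|\pi_a)$.*

Neither bound involves a spectral gap or a bias span. A chain may be far from equilibrium at time $t$, but its law then changes slowly, and Proposition 5 needs nothing more. The proof is in Appendix C.

## 6 Conclusion

For independent stationary arms, the worst-case regret is governed by the delay between decision epochs and not by the memory of the arms. The same is true, to leading order, for exogenous hidden Markov arms of bounded size. The results do not extend to all arms that react to being pulled, because of the linear lower bound of Hira et al.

Our universal constants are very large and have not been optimized. The constant $c_S$ is not explicit. Theorem 3 shows that it must grow at least polynomially in $S$, and its true order is open.

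## Appendix A. Regret lower bounds

### A.1 Proof of Theorem 2

Let $q:=1/D$ and $\epsilon:=\frac1{10}\sqrt{DK/T}$. Every arm is a stationary chain on $\{0,1\}$ whose reward is its state. In instance $0$, all arms flip with probability $q$. In instance $j$, arm $j$ instead moves $0\to1$ with probability $q(1+\epsilon)$ and $1\to0$ with probability $q(1-\epsilon)$.

The mean $g_a$ of arm $a$ is $1/2$, or $(1+\epsilon)/2$ for the modified arm. All chains have second eigenvalue $r:=1-2q\ge0$. The conditional probability of a reward $1$ is always at least $q$, so Assumption 2 holds.

**Switching does not help.** If $A(t)\ne a$, then arm $a$ is either unobserved or was last seen in state $1$, say $k$ steps ago. Its conditional mean given the observations is $g_a$ or $g_a+(1-g_a)r^k$, hence at least $g_a$. Since $\mathbf EX_a(t)=g_a$, we get
$$\mathbf E[\mathbf 1\{A(t)=a\}X_a(t)]\le g_a\mathbf P(A(t)=a).$$
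The regret in instance $j$ is therefore at least $\frac\epsilon2(T-\mathbf E_jN_j)$, where $N_j$ counts the pulls of $j$.

**Information.** Call a pull a *flip* if its reward differs from the previous observation of the same arm, taken to be $1$ before the first pull. In instance $0$, the conditional probability $\beta$ of a flip is:

- $1/2$ at a first pull;
- $(1-r^k)/2$ if the previous observation was $1$, made $k$ steps ago;
- $q$ if it was $0$, necessarily one step ago.

For arm $j$ in instance $j$, this probability becomes $\beta'=\beta(1\pm\epsilon)$. Since $\beta\le1/2$, the Bernoulli divergence is at most $(\beta-\beta')^2/(\beta'(1-\beta'))\le4\epsilon^2\beta$.

In instance $0$, the expected number of upward flips is at most $qT$. Because of the lock-in, downward flips outnumber upward flips by at most one in total. The chain rule for the laws of the observations gives
$$\sum_j\mathrm{KL}(\mathbf P_0\|\mathbf P_j)\le4\epsilon^2(2qT+1)\le12\epsilon^2T/D.$$
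By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_j\mathbf E_jN_j\le\frac TK+T\sqrt{\frac{6\epsilon^2T}{DK}}\le\frac{3T}4.$$
Some instance thus has regret at least $\epsilon T/8$. ∎

### A.2 Proof of Theorem 3

We use Theorem 2 and Figure 1 of Dekel et al. (2014). For $n\ge\max\{K,6\}$, they construct random losses $\gamma_f(a)\in[0,1]$, $f\le n$, such that one arm has the smallest loss in every round. Against these losses, every bandit algorithm has expected regret at least $v:=K^{1/3}n^{2/3}/(100\log_2n)$. This regret includes a unit cost for each switch and for the first round.

Let $h:=\lfloor(D-2)/4\rfloor\ge D/9$ and $n:=\lfloor T/(4h+2)\rfloor$. Fix a realization of $\gamma$. In *frame* $f$, which has $2h+1$ steps, arm $a$ pays in order:

- a fresh fair bit $\zeta_{a,f}$, for one step;
- $\zeta_{a,f}/2$, for $h$ steps;
- $(1-\gamma_f(a))/4$, for $h$ steps.

Expected waiting times are at most $2(2h+1)\le D$.

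**Class 1.** After frame $n$, let all rewards be $1$. Each arm is a chain on pairs (time, current bit), with one final absorbing state.

Within a frame, a switch is possible only after the first step. Let $a_f$ be the arm played after that step, and let $a_0:=A(1)$. A switch exchanges a bit equal to $1$ for an unseen fair bit, so
$$\mathbf E\zeta_{a_f,f}=\tfrac12-\tfrac12\mathbf P(a_f\ne a_{f-1}).$$
The first step of a frame always has mean reward $1/2$. Hence
$$\mathrm{Reg}(T)=\frac h4\Big(\mathbf E\sum_f\big(\gamma_f(a_f)+\mathbf 1\{a_f\ne a_{f-1}\}\big)-\min_a\sum_f\gamma_f(a)\Big).$$
The sequence $(a_f)$ is produced by a randomized bandit algorithm for $\gamma$. Averaged over $\gamma$, the regret is at least $h(v-1)/4$.

**Class 2.** Precede the $n$ frames by $n$ frames with zero losses. Repeat this pattern forever with fresh bits, and start all arms at one common uniform phase. The arms are jointly stationary.

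By the same calculation, every frame, complete or not, has nonnegative expected regret against the arm of smallest loss. With probability $1/2$, the start falls among the zero-loss frames, and the whole sequence $\gamma$ is then met in order by time $T$. The averaged regret is at least $h(v-1)/8$.

For $T\ge CDK$ we have $v\ge2$, and both claims follow. ∎

## Appendix B. Proof of Proposition 5

### B.1 One update of the weights

Let $\mathrm{Br}(u,p):=\sum_a[\psi(u_a)-\psi(p_a)-\psi'(p_a)(u_a-p_a)]$.

**Lemma 9.** *For an update in Algorithm 1, put $N:=m_J(1-p_J)\delta^2$. For every positive probability vector $u$,*
$$\langle u-p,\hat g\rangle\le\frac{\mathrm{Br}(u,p)-\mathrm{Br}(u,p')}\eta+72\eta N,\qquad \sum_a\frac{(p'_a-p_a)^2}{p_a}\le(13\eta)^2N.$$

*Proof.* Write $g:=\hat g_J$, $\Delta:=p'-p$ and $\kappa(s):=s\phi(s)\le s$. Since $|\delta|\le2/m_J$, (1) gives $|g|\le4/\phi(p_J)$.

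All $\Delta_a$ with $a\ne J$ have the sign of $-\lambda$, and $\sum_a\Delta_a=0$. So $\lambda$ lies between $0$ and $\eta g$. For every $a$, it follows that
$$|\psi'(p'_a)-\psi'(p_a)|\le\eta|g|,\qquad|\Delta_a|\le|\Delta_J|.$$

The function $\phi$ is nondecreasing and $\phi(s)/s$ is nonincreasing. Hence $\kappa(s)\le\frac94\kappa(p_a)$ for $s\le3p_a/2$. If $|\Delta_a|\ge p_a/2$, then $\psi'$ changes by at least $2/(9\phi(p_a))$. This is impossible when $p_a\le p_J$, because $\eta<1/18$. When $p_a>p_J$, we have $|\Delta_a|\le|\Delta_J|<p_a/2$. Thus, for all $a$,
$$|\Delta_a|\le\tfrac94\kappa(p_a)\,|\psi'(p'_a)-\psi'(p_a)|.\tag{3}$$

Using also $\Delta_J=-\sum_{a\ne J}\Delta_a$, we obtain
$$|\Delta_J|\le\tfrac94\eta|g|\min\{\kappa(p_J),1-p_J\}\le\tfrac92\eta|g|\,m_Jp_J^2(1-p_J).$$
The last step uses $\kappa(p_J)\le m_Jp_J^2/2$ if $p_J\le1/2$, and $m_Jp_J^2\ge1/2$ otherwise. Therefore $\langle\Delta,\hat g\rangle\le72\eta N$.

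The first claim now follows from the identity
$$\eta\langle u-p',\hat g\rangle=\mathrm{Br}(u,p)-\mathrm{Br}(u,p')-\mathrm{Br}(p',p).$$
For the second, (3) gives $\sum_a\Delta_a^2/\kappa(p_a)\le\frac94\eta\langle\Delta,\hat g\rangle\le162\eta^2N$. ∎

### B.2 The run without delays

Let $n:=\lfloor L/\ell\rfloor\le2^M$. At a cost of $8\ell$, we may assume $n\ge8$ and ignore the last incomplete block.

We first study the *ideal run*, in which targets are always obeyed. We cancel the comparisons that start after block $n-7$, which changes the reward by at most $7\ell$. Below, $i$ ranges over $\{1,\dots,n-7\}$, and $\xi_i$ indicates that a comparison starts at block $i$. Thus $\mathbf E\xi_i=1/64$.

**Notation.** For $v\in\mathbb R^\ell$, put
$$v[I]:=\frac1\ell\sum_{t\in I}v_t,\qquad\bar v:=\frac1\ell\sum_{t=1}^\ell v_t,\qquad|v|_m^2:=m\sum_{k=1}^mv[I_{m,k}]^2.$$
Then $|\cdot|_m$ is a seminorm and $\bar v^2\le|v|_m^2$.

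Let $y_a(j)\in[0,1]^\ell$ list the rewards of arm $a$ in block $j$. The *shifted table* $z$ is
$$z_a(j):=y_a(j+U_a),\qquad1\le j\le n-1.$$
Let $p_j$ be the weights in force during block $j$, and let $R$ be the total reward divided by $\ell$.

Generate the random choices made at the start of block $j$ from an independent seed $\omega_j$. A comparison started at $i$ has $\delta=(z_J(i+1)-z_B(i+4))[I]$. Consequently,
$$p_j\text{ is a function of }z\text{ and }(c_k,\omega_k)_{k\le j-6}.\tag{4}$$
In particular, $(\xi_i,\omega_i)$ is independent of $(z,p_i)$.

**Conditioning on the shifted table.** Write $\mathbf E_z$ for expectation given $z$. The pairs $(U_a,z_a)$ are independent across arms. Given $z$, the offsets are thus independent of one another and of the coins and seeds. By (4), they are also conditionally independent of the weights. Set
$$\theta_a:=\mathbf P(U_a=1\mid z_a),\qquad\beta:=\max_a|\theta_a-\tfrac12|.$$
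If $q_0,q_1$ are densities of $z_a$ given $U_a=0,1$, then $\theta_a=q_1/(q_0+q_1)$. Hence $\mathbf E(\theta_a-\frac12)^2=\Lambda(q_0,q_1)/8\le\Lambda_a/8$, and
$$\mathbf E\beta^2\le\tfrac18\sum_a\Lambda_a.\tag{5}$$

We will prove that
$$\mathbf E_z\Big[\max_a\sum_{j=1}^n\bar y_a(j)-R\Big]\le C\big(K+n/\ell+n\beta^2\big).\tag{6}$$
This is trivial if $\beta>1/4$, so assume $\beta\le1/4$. All error terms will be compared with
$$Q_i:=\sum_{a\ne b}p_{i,a}p_{i,b}\sum_{\substack{j,j'\in\{i+1,\dots,i+6\}\\|j-j'|\le1}}|z_a(j)-z_b(j')|^2_{m(p_{i,a})},\qquad\mathcal Q:=\mathbf E_z\sum_iQ_i.$$

**Estimation noise (I).** Let $N_i$ be the quantity in Lemma 9 for the comparison started at $i$. Set $N_i=0$ if there is no such comparison or no challenger. With $p=p_i$,
$$\mathbf E_z[N_i\mid p_i]=\frac1{256}\sum_{a,b}p_a(1-p_a)p_b\,|z_a(i+1)-z_b(i+4)|_{m_a}^2.$$
For $b\ne a$, apply the triangle inequality along
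$$z_a(i+1),\quad z_b(i+2),\quad z_a(i+3),\quad z_b(i+4).$$
These terms contribute at most $3Q_i$ to the sum. For the diagonal terms, use $p_a^2(1-p_a)\le\sum_{b\ne a}p_ap_b$ and append $z_a(i+4)$ to the same path. They contribute at most $4Q_i$. Therefore
$$\mathbf E_z\sum_iN_i\le\mathcal Q.\tag{7}$$

**Steering profit (II).** Consider block $j$. Condition on the table, the offsets, all coins, and the seeds up to $j-6$. This fixes $p_j$. The draw used in block $j$ is a fresh draw from $p_j$, because the weights do not change during a comparison.

In the first half of a comparison, arm $a$ is targeted as a challenger at any given step with probability $p_{j,a}/2$. Otherwise the independent base arm is targeted. In the second half, only the base arm is targeted. In both cases, the expected reward divided by $\ell$ is $\langle p_j,\bar y(j)\rangle$.

In a free block, apply Lemma 4. At each step, the linear terms give arm $a$ weight $p_{j,a}/8$ as a challenger and $7p_{j,a}/8$ as the base arm. Since $|I|\le2\ell/m_J$, the expected reward divided by $\ell$ is at least
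$$\langle p_j,\bar y(j)\rangle+\frac{G_j(p_j)}{32}-\frac1{4\ell},\qquad G_j(p):=\sum_{a\ne b}p_ap_b|y_a(j)-y_b(j)|^2_{m(p_a)}.$$

Now we use the offsets. For $2\le j\le n-1$, we have $y_a(j)=z_a(j-U_a)$. Given $(z,p_i)$, each value of $(U_a,U_b)$ with $a\ne b$ has probability at least $1/16$. Each pair of indices in $Q_i$ occurs, for one of these values, in the real block given by the larger index. Hence
$$\sum_{j=i+1}^{i+6}\mathbf E_z[G_j(p_i)\mid p_i]\ge Q_i/16.$$

The event $\{c_{i-5}=\dots=c_{i+6}=0\}$ has probability $2^{-12}$ and is independent of $(z,U,p_i)$. On this event, blocks $i+1,\dots,i+6$ are free and have weights $p_i$. Each block is counted by at most six values of $i$. Since $32\cdot16\cdot2^{12}\cdot6<2^{24}$,
$$\mathbf E_zR\ge\sum_{j=2}^{n-1}\mathbf E_z\langle p_j,\bar y(j)\rangle+2^{-24}\mathcal Q-\frac n{4\ell}.\tag{8}$$

**Change of clock (III).** Put $\Delta_j:=p_{j+1}-p_j$. Averaging over the offsets gives
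$$\mathbf E_z\langle p_j,\bar y(j)\rangle=\mathbf E_z\sum_ap_{j,a}\big[(1-\theta_a)\bar z_a(j)+\theta_a\bar z_a(j-1)\big].$$
Sum over $2\le j\le n-1$ and discard nonnegative boundary terms. For $2\le j\le n-2$, the coefficient of $\bar z_a(j)$ is
$$(1-\theta_a)p_{j,a}+\theta_ap_{j+1,a}=p_{j-1,a}+\Delta_{j-1,a}+\tfrac12\Delta_{j,a}+(\theta_a-\tfrac12)\Delta_{j,a}.$$

Only the increments $\Delta_{i+5}$ with $\xi_i=1$ can be nonzero, and their coordinates sum to zero. For $j\in\{i+5,i+6\}$, the variance of $\bar z_a(j)$ under $a\sim p_i$ is at most $Q_i$. Lemma 9 and Cauchy–Schwarz yield
$$|\langle\Delta_{i+5},\bar z(j)\rangle|\le13\eta\sqrt{N_iQ_i},\qquad\|\Delta_{i+5}\|_1\le13\eta\sqrt{N_i}.$$
The total error is thus at most $13\eta\sum_i(2\sqrt{N_iQ_i}+\beta\sqrt{N_i})$. Using $2xy\le x^2+y^2$ and (7),
$$\sum_{j=2}^{n-1}\mathbf E_z\langle p_j,\bar y(j)\rangle\ge\sum_i\mathbf E_z\langle p_i,\bar z(i+1)\rangle-33\eta\mathcal Q-n\beta^2.\tag{9}$$

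**Learning the shifted table (IV).** Let $a^*$ maximize $\sum_i\bar z_a(i+1)$, and put $u:=(1-\frac1n)e_{a^*}+\frac1np_1$. This vector depends only on $z$. The sum over $i$ omits seven real blocks of each arm, so
$$\sum_i\langle u,\bar z(i+1)\rangle\ge\max_a\sum_{j=1}^n\bar y_a(j)-8.\tag{10}$$

In $\mathrm{Br}(u,p_1)$, arm $a^*$ contributes at most $\int_{1/K}^1s^{-2}ds\le K$. Each other arm contributes at most
$$\int_{1/(nK)}^{1/K}\frac{ds}{\phi(s)}\le\int_{1/(nK)}^{1/K}\Big(K+\frac1{Ms}\Big)ds\le1+\frac{\log n}M\le2.$$
Thus $\mathrm{Br}(u,p_1)\le3K$.

Set $\hat g=0$ when there is no challenger. Given $z$, $p_i$ and $\xi_i=1$, the mean of $\hat g_a$ is $\bar z_a(i+1)-\langle p_i,\bar z(i+4)\rangle$. The second term does not depend on $a$. Summing Lemma 9 over the comparisons and using (7), we get
$$\sum_i\mathbf E_z\langle u-p_i,\bar z(i+1)\rangle\le64\Big(\frac{3K}\eta+72\eta\mathcal Q\Big).\tag{11}$$

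**Conclusion.** Combine (8)–(11). The coefficient of $\mathcal Q$ in the regret is $4641\eta-2^{-24}$, which is negative. This proves (6). By (5), the ideal run has regret at most $C(K\ell+n+L\sum_a\Lambda_a)$.

### B.3 The cost of delays

Couple the real and ideal runs through the same table and private randomness. No comparisons are cancelled here. Their rewards over $n$ blocks differ for three reasons.

**Late arrivals.** The real target changes at most four times per block, counting the start of the block. The event that it changes at time $s$ belongs to $\mathcal F_s$. By Lemma 1, the expected number of steps spent off target is at most $4nD$.

**Faulty readings.** Call a reading faulty if the real run is off target during it. Each reading is preceded by at least $\ell/(4M)\ge4DM$ steps with the same target. For $J$, this stretch is the previous window. For $B$, it starts with block $i+3$. The start of the stretch is determined when the comparison begins.

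By Lemma 1, each reading is faulty with probability at most $2^{-2M}\le n^{-2}$. There are at most $2n$ readings. The event that some reading is faulty therefore costs at most $n\ell\cdot2/n=2\ell$ in expectation.

**Steering times.** Until the first faulty reading, both runs have the same weights and draws. Their targets can then differ only within the window $I$ of a free block. Let $s$ be the start of that window.

Let $\Gamma(t)$ be the sum of $(1-\text{reward})$ of the first arm over $\{s,\dots,t-1\}$. Let $\Gamma'(t)$ be the sum that the real run would receive if it kept targeting that arm. Both are independent of $V$, and $|\Gamma(t)-\Gamma'(t)|\le W(s)$.

The targets differ at $t$ only if $V$ lies between $\Gamma(t)$ and $\Gamma'(t)$. This has conditional probability at most $W(s)/|I|$. Summing over the window gives at most $D$ disagreements per block in expectation.

Altogether, delays add at most $5nD+2\ell$. This proves Proposition 5. ∎

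## Appendix C. Proof of Theorem 8

### C.1 The law of a finite chain changes slowly

**Lemma 10.** *For each $S\ge3$, there is $c_S$ such that, for every stochastic matrix $P$ of size $S$, every law $\mu$, every positive multiple $\ell$ of $S!$ and every $t\ge1$,*
$$\Lambda(\mu P^t,\mu P^{t+\ell})\le c_S(\ell/t)^2.$$

*Proof.* Put $Q:=P^{S!}$. Matrices act on complex row vectors with the $\ell_1$ norm, so stochastic matrices are contractions.

**Spectrum.** We claim that $|1-\nu|\le\chi(1-|\nu|)$ for every eigenvalue $\nu$ of $Q$, where $\chi$ depends only on $S$.

Every eigenvalue of a stochastic matrix of size $S$ satisfies $\mathrm{Re}\,\nu+|\mathrm{Im}\,\nu|\tan(\pi/S)\le1$ (Dmitriev and Dynkin, 1946; Kellogg and Stephens, 1978). With $\sigma:=\sin(\pi/S)$, this gives $1-\mathrm{Re}\,\nu\ge\sigma|1-\nu|$. Hence
$$2(1-|\nu|)\ge1-|\nu|^2\ge|1-\nu|\,(2\sigma-|1-\nu|),$$
which settles the case $|1-\nu|\le\sigma$.

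As $P$ varies, the eigenvalues of $Q$ with $|1-\nu|\ge\sigma$ form a compact set. This set avoids the unit circle, because eigenvalues of $P$ of modulus one are roots of unity of order at most $S$. The claim follows.

**Bounded variation.** The powers of $Q$ converge geometrically, so $\mathcal V(x):=\sum_{k\ge0}\|xQ^k(I-Q)\|$ is a finite seminorm. We show by induction on $d$ that $\mathcal V(x)\le b_d\|x\|$ whenever $x\prod_{j=1}^d(Q-\nu_jI)=0$ for eigenvalues $\nu_j$ of $Q$. Here $b_0:=0$ and $b_d:=4\chi+6+9b_{d-1}$.

If all $\nu_j$ equal $1$, then $xQ^k$ is a bounded polynomial in $k$, so $\mathcal V(x)=0$. Otherwise, take a root $\nu\ne1$, so that $|\nu|<1$, and remove it with a Blaschke factor:
$$v:=x(Q-\nu I)(I-\bar\nu Q)^{-1}=-\nu x+(1-|\nu|^2)\sum_{k\ge1}\bar\nu^{k-1}xQ^k.$$
Then $\|v\|\le3\|x\|$, and the other $d-1$ factors annihilate $v$.

The vector $w:=x+\bar\nu v$ satisfies $\|w\|\le4\|x\|$ and $wQ=\nu w+(1-|\nu|^2)v$. Since $\mathcal V(w)=\|w-wQ\|+\mathcal V(wQ)$,
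$$(1-|\nu|)\mathcal V(w)\le|1-\nu|\,\|w\|+(1-|\nu|^2)\big(\|v\|+\mathcal V(v)\big).$$
It follows that
$$\mathcal V(x)\le\mathcal V(w)+\mathcal V(v)\le(4\chi+6)\|x\|+3\mathcal V(v)\le b_d\|x\|.$$

By Cayley–Hamilton, this bound holds for all $x$ with $b:=b_S$. The terms of $\mathcal V(x)$ are nonincreasing, so $\|Q^k(I-Q)\|\le b/(k+1)$. Telescoping gives $\|P^s(I-P^\ell)\|\le b\ell/s$. Applying this twice,
$$\|P^s(I-P^\ell)^2\|\le9b^2(\ell/s)^2\qquad(s\ge2).\tag{12}$$

**From second differences to $\Lambda$.** We use a discrete form of Glaeser's inequality for nonnegative functions. Since $\Lambda\le2$, we may assume $t\ge4\ell$. Put $N:=\lfloor t/(2\ell)\rfloor$.

Fix a state, and let $f(k)$ be its probability under $\mu P^{t+k\ell}$ for $k\ge-N$. By (12), the second differences of $f$ are bounded in absolute value by $E:=36b^2(\ell/t)^2$.

Suppose $d:=f(0)-f(1)>0$. For $1\le k\le N$,
$$0\le f(k)\le f(0)-kd+k(k-1)E/2.$$
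Taking $k=\lceil N\sqrt{f(0)}\rceil$ gives $d\le\sqrt{f(0)}\,(1/N+NE/2)$. If $d<0$, apply the same argument to $k\mapsto f(1-k)$. In both cases,
$$\frac{d^2}{f(0)+f(1)}\le(4+9b^2)^2(\ell/t)^2.$$
Sum over the states. ∎

### C.2 Conclusion of the proof

In the phase of length $L$, data processing gives $\Lambda_a\le\Lambda(\mu_aP_a^L,\mu_aP_a^{L+\ell})$. We add the term $CL\sum_a\Lambda_a$ to each non-idle phase in the proof of Theorem 6.

**Part 1.** By adding unused states, we may assume that every arm has exactly $S\ge3$ states. Phases with $\ell_*<S!$ have total length at most $2(S!)^2K$. In every other non-idle phase, $S!$ divides $\ell$. Lemma 10 then gives
$$L\sum_a\Lambda_a\le c_SK\ell^2/L\le4c_SD.$$
There are at most $1+\log_2T$ phases, which proves the claim after enlarging $c_S$.

**Part 2.** We use the classical reverse-channel refinement of data processing. Fix an arm and put $\mu_s:=\mu P^s$. In a non-idle phase, $\ell$ is even. Let $Q:=P^{\ell/2}$.

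By reversibility, the relative entropy between the joint laws $\mu_s(x)Q(x,y)$ and $\mu_{s+\ell/2}(y)Q(y,x)$ equals
$$\mathrm{KL}(\mu_s\|\pi)-\mathrm{KL}(\mu_{s+\ell/2}\|\pi).$$
Their $x$-marginals are $\mu_s$ and $\mu_{s+\ell}$. Since $\mathrm{KL}\ge\Lambda/2$, this difference is at least $\Lambda(\mu_s,\mu_{s+\ell})/2$.

The latter quantity is nonincreasing in $s$. Summing over the multiples $s$ of $\ell/2$ in $[0,L]$ gives
$$\Lambda(\mu_L,\mu_{L+\ell})\le\frac\ell L\,\mathrm{KL}(\mu\|\pi).$$
Hence $L\sum_a\Lambda_a\le2\sqrt{DL/K}\sum_a\mathrm{KL}(\mu_a\|\pi_a)$. Sum over the phases. ∎
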